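\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{C}_N}
\newcommand{\DN}{\mathcal{D}_N}
\newcommand{\emp}{\widehat{F}_N}
\newcommand{\err}{\|\widehat{F}_N-F_N\|_\infty}

\title{A likelihood ratio proof of consistency for empirical distributions\\
of graph statistics in networks with dependent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network is often summarized by an empirical distribution, such as that of its
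degrees. Stewart bounded the $\ell_\infty$-error of these summaries for random
graphs with dependent edges. We give a short, self-contained proof of his main
theorem, with the same assumptions and constants. The error of each count is the
score of a one-parameter logistic model, and Stewart's dependence coefficient
bounds the observed information of that model. The exponential tail bound then
follows from one Taylor expansion, without an inductive estimate of moment
generating functions or an appeal to a martingale inequality. The expansion is
applied to one outcome at a time, so exceptional graphs can be discarded at no
cost beyond their probability. This yields a corrected form of Stewart's second
theorem, whose printed statement admits a counterexample.

\medskip\noindent
\emph{Keywords:} Concentration inequalities, graph statistics, likelihood ratios,
network data.

\noindent
\emph{2020 MSC:} Primary 60E15; Secondary 62H12.
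\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bX=(X_{i,j})$ be a simple random graph, directed or not, on the nodes
$1,\dots,N$, where $N\ge3$. Its distribution $\PP$ is arbitrary, with support
$\XX$ and expectation $\EE$. Each of $M$ units $i\in\{1,\dots,M\}$ is classified
by mutually exclusive events $\cG_{0,i},\dots,\cG_{p,i}$ determined by $\bX$.
Write $B_{k,i}$ for the indicator of $\cG_{k,i}$. The empirical distribution
$\emp$ and its target $F_N$ are the vectors with entries
\begin{equation}\label{eq:emp}
\widehat F_{N,k}:=\frac1M\sum_{i=1}^M B_{k,i},
\qquad F_{N,k}:=\EE\,\widehat F_{N,k},
\qquad k\in\{0,\dots,p\}.
\end{equation}
For the degree distribution, $M=N$, $p=N-1$, and $\cG_{k,i}$ says that node $i$
has degree $k$.

Only one network is observed, and the summands in \eqref{eq:emp} are usually
dependent. The main theorem of Stewart \cite[Theorem~1]{Stewart} shows that
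$\err$ is nevertheless small with high probability when this dependence is weak.
The substantial part of the theorem is an exponential tail bound.

We obtain that bound from a likelihood calculation. Reveal
$B_{k,1},\dots,B_{k,M}$ in order, and let $a_i$ be the effect of the $i$th
indicator on the conditional mean of their sum. Adding $\theta a_i$ to the
conditional log-odds of the $i$th indicator defines a logistic model, in which
$\theta=0$ is the truth. The score at $\theta=0$ is exactly the error of the sum,
and the observed information never exceeds $\frac14\sum_i a_i^2$. Hence all
outcomes with a large positive error are much more likely under one fixed
alternative than under the truth. Their probabilities under the alternative sum
to at most one, so their true probabilities sum to very little.

This note contributes:
\begin{enumerate}
\item A complete proof of both assertions of \cite[Theorem~1]{Stewart}, quoting
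only Taylor's theorem and Markov's inequality;
\item An extension to dependence that is weak only on a set of high probability,
which corrects and sharpens \cite[Theorem~2]{Stewart}.
\end{enumerate}
Earlier work is credited in Section~\ref{sec:related}. Section~\ref{sec:theory}
states the results and compares the proofs, and Section~\ref{sec:concl}
concludes. All proofs are in the Appendix, where the first two together
establish the main theorem.

\subsection{Related work}\label{sec:related}

Two lines of earlier work bear on our proof.

The first is the martingale method of Hoeffding \cite{Hoeffding} and Azuma
\cite{Azuma}, which Stewart follows. It was developed for dependent sequences by
Chazottes et al.\ \cite{CCKR} and by Kontorovich and Ramanan \cite{KR}, among
others. The closest general result is McDiarmid's inequality in terms of
conditional ranges \cite{McD89,McD98}, which contains the exponential bound below
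once those ranges have been estimated. Exceptional sets are treated by McDiarmid
\cite{McD98} and by Warnke \cite{Warnke}. Warnke's distinction between one-sided
and two-sided conditions is the one that matters in Section~\ref{sec:main}.

The second is change of measure. Chen \cite{Chen} formulates the general
principle of bounding a probability by a pointwise bound on a likelihood ratio.
Mulzer \cite[Section~3.4]{Mulzer}, crediting discussions with Devroye, Lugosi and
Morin, proves the binomial Chernoff bound in this way. Our logistic model is the
binary case of Cram\'er's conjugate distribution, as used for martingales by
Grama and Haeusler \cite{GH} and by Fan, Grama and Liu \cite{FGL}. The Taylor
estimate based on $u(1-u)\le1/4$ comes from Hoeffding's proof, and Vovk
\cite{Vovk} observed that this proof works path by path.

Thus neither the inequality nor the change of measure is new. Our contribution is
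the short route from Stewart's definitions to his theorem that results from
reading the error as a score and his coefficient as a bound on information.

\section{Theoretical results}\label{sec:theory}

Section~\ref{sec:conc} defines the dependence coefficients and states the
concentration inequalities. The main theorem and its extension follow in
Section~\ref{sec:main}, and are specialized to degrees in Section~\ref{sec:deg}.
Section~\ref{sec:disc} identifies the steps that have been saved.

\subsection{Concentration inequalities for dependent indicators}\label{sec:conc}

\begin{definition}\label{def:C}
With sums over $k\in\{0,\dots,p\}$ and over ordered pairs of distinct units, let
\begin{align*}
\CN&:=\frac1M\sum_k\sum_{i\ne j}\operatorname{Cov}(B_{k,i},B_{k,j}),\\
\Delta_N&:=\frac1M\sum_k\sum_{i\ne j}\PP(B_{k,i}=1)
\bigl[\PP(B_{k,j}=1\mid B_{k,i}=1)-\PP(B_{k,j}=1)\bigr],
\end{align*}
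where a term with $\PP(B_{k,i}=1)=0$ is read as zero.
\end{definition}

These are the coefficients of \cite[Definitions~1 and~2]{Stewart}. The two sums
agree term by term, so $\Delta_N=\CN$.

\begin{definition}\label{def:D}
Given $k$ and $i$, a \emph{branching history} is an event
$H=\{B_{k,1}=b_1,\dots,B_{k,i-1}=b_{i-1}\}$ whose continuations
$H\cap\{B_{k,i}=1\}$ and $H\cap\{B_{k,i}=0\}$ both have positive probability.
For $j>i$, let
\[
\delta_{i,j,k}:=\max_H\,
\bigl|\PP(B_{k,j}=1\mid H,\,B_{k,i}=1)-\PP(B_{k,j}=1\mid H,\,B_{k,i}=0)\bigr|,
\]
where $H$ ranges over branching histories and an empty maximum is zero. Let
\[
\DN:=\max_{0\le k\le p}\ \frac1M\sum_{i=1}^M
\Bigl(1+\sum_{j>i}\delta_{i,j,k}\Bigr)^2 .
\]
\end{definition}

This is \cite[Definition~3]{Stewart}, because the total variation distance
between two Bernoulli distributions is the distance between their means. We omit
conditioning events of probability zero. Including them, under any convention,
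could only increase $\DN$ and weaken the results.

\begin{lemma}\label{lem:conc}
For every simple random graph $\bX$ and every $t>0$,
\begin{align}
\PP(\err\ge t)&\le 2\,(1+p)\exp\Bigl(-\frac{2Mt^2}{\DN}\Bigr),\label{eq:exp}\\
\PP(\err\ge t)&\le\frac{1+\CN}{Mt^2}.\label{eq:var}
\end{align}
\end{lemma}

\subsection{Non-asymptotic bounds on the $\ell_\infty$-error}\label{sec:main}

Throughout, put
\[
L:=\max\{M,\,1+p\},\qquad
\epsilon(D):=\sqrt{\frac32}\,\sqrt{\frac{D\log L}{M}}.
\]

\begin{theorem}[{Stewart \cite[Theorem~1]{Stewart}}]\label{thm:main}
For every simple random graph $\bX$,
\[
\PP\bigl(\err<\epsilon(\DN)\bigr)\ \ge\ 1-\frac{2}{L^2},
\]
and, for every $\alpha\in(0,1)$,
\[
\PP\left(\err<\sqrt{\frac{1+\min\{|\CN|,\,|\Delta_N|\}}{\alpha M}}\right)
\ \ge\ 1-\alpha .
\]
\end{theorem}

A few improbable histories can make $\DN$ large, so one would like to measure
dependence only on a likely set $\XX_0\subseteq\XX$. There are three natural ways
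to modify Definition~\ref{def:D}:
\begin{itemize}
\item $\DN^{\mathrm{one}}$ uses only branching histories with at least one
continuation meeting $\XX_0$;
\item $\DN^{\mathrm{two}}$ uses only branching histories with both continuations
meeting $\XX_0$;
\item $\DN^{\mathrm{cond}}$ is $\DN$ computed under the distribution
$\PP(\,\cdot\mid\bX\in\XX_0)$.
\end{itemize}
In the first two, probabilities are still computed under $\PP$.

\begin{theorem}\label{thm:typical}
Let $r\in[0,1)$ and suppose that $\PP(\bX\in\XX_0)\ge1-r$. Then each of the
inequalities
\[
\text{\upshape(i)}\quad\err<\epsilon(\DN^{\mathrm{one}}),
\qquad\qquad
\text{\upshape(ii)}\quad\err<\epsilon(\DN^{\mathrm{cond}})+r
\]
holds with probability at least $1-r-2/L^2$.
\end{theorem}

For comparison, \cite[Theorem~2]{Stewart} asserts that
\begin{equation}\label{eq:printed}
r\le\sqrt{\frac{D\log L}{M}}
\quad\Longrightarrow\quad
\PP\bigl(\err<3\,\epsilon(D)\bigr)\ge1-r-\frac4{L^2}.
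\end{equation}
Its statement takes $D=\DN^{\mathrm{two}}$, but its proof applies
\eqref{eq:exp} to the conditional distribution, which requires
$D=\DN^{\mathrm{cond}}$. For the latter choice, part~(ii) gives
\eqref{eq:printed} with both $3$ and $4$ reduced to $2$. The former choice is not
valid.

\begin{proposition}\label{prop:counter}
For each $N\ge1001$ there are a random graph, events $\cG_{k,i}$, and a set
$\XX_0$ of probability $1-r$, where $r=1/(N-1)$, for which \eqref{eq:printed}
fails with $D=\DN^{\mathrm{two}}$.
\end{proposition}

\subsection{Application to degree distributions}\label{sec:deg}

Part~(i) gives the radius stated in \cite[Corollary~1]{Stewart} under the
one-sided form of its hypothesis. The constant $K_N$ below plays the role of
$M_{\max}+\alpha_{\max}$ there.

\begin{corollary}\label{cor:deg}
Let $\emp$ be the empirical degree distribution. If
$\PP(\bX\in\XX_0)\ge1-2/N^2$ and $\DN^{\mathrm{one}}\le(1+K_N)^2$ for some
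$K_N\ge0$, then
\[
\PP\left(\err<(1+K_N)\sqrt{\frac{3\log N}{2N}}\right)\ge1-\frac4{N^2}.
\]
If these hypotheses hold for all large $N$, for graphs on a common probability
space, and $K_N=o(\sqrt{N/\log N})$, then $\err\to0$ almost surely.
\end{corollary}

\subsection{Discussion of the simplification}\label{sec:disc}

The proof in \cite{Stewart} bounds martingale increments by random total
variation distances and then imports the Azuma--Hoeffding inequality. It quotes
that inequality as $2\exp(-2t^2/\sum_i\Xi_i^2)$, where $\Xi_i$ is the largest
absolute value of the $i$th increment. This form is too strong: for one fair coin
and $t=1/2$ it reads $1\le2e^{-2}$. The constant in Theorem~\ref{thm:main} is
recovered by using McDiarmid's inequality for conditional ranges instead, and that
is the shortest earlier route known to us.

That route leaves the whole tail estimate inside the citation. Written out, it
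begins with \eqref{eq:info} and \eqref{eq:score} below and continues with four
steps:
\begin{enumerate}
\item reduce a bounded increment to a two-valued one by convexity;
\item bound its conditional moment generating function by a Taylor expansion;
\item combine these bounds by induction along the filtration;
\item convert the result into a tail bound by the exponential Markov inequality.
\end{enumerate}
We keep only the Taylor expansion, and apply it once, to the whole
log-likelihood. Step~1 is unnecessary for binary data. Steps~3 and~4 are replaced
by the fact that the logistic model has total mass one, which is true by
construction. The mechanisms are related, since the likelihood ratio is an
exponential martingale, but we never have to estimate an exponential moment.

There are two further savings. A single $\ell_2$ calculation replaces the two
coordinatewise Chebyshev arguments for $\CN$ and $\Delta_N$. Also,
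Theorem~\ref{thm:typical}(i) follows by shortening a sum, without the
conditioning, recentering and three-way splitting of the error used in
\cite{Stewart}.

\section{Conclusions}\label{sec:concl}

Stewart's main theorem follows from two derivatives of a logistic log-likelihood
and one second moment. The argument also explains the quantities in the theorem.
The number $M\DN/4$ bounds the observed information, and $\epsilon(\DN)$ is the
error that guarantees a likelihood ratio of $L^3$ in favor of one of at most $2L$
alternatives.

\section*{Appendix: Proofs of the theoretical results}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:conc}}]
\emph{First inequality.}
Fix $k$, write $B_i:=B_{k,i}$ and $S:=\sum_iB_i$, and let $P_0$ be the
distribution of $(B_1,\dots,B_M)$. For a string $\bb$ with $P_0(\bb)>0$, put
$S(\bb):=\sum_ib_i$ and $H_i:=\{B_1=b_1,\dots,B_i=b_i\}$, with $H_0$ the sure
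event. Define
\[
q_i:=\PP(B_i=1\mid H_{i-1}),\qquad
a_i:=\EE[S\mid H_{i-1},B_i=1]-\EE[S\mid H_{i-1},B_i=0],
\]
with $a_i:=0$ if $q_i\in\{0,1\}$. Both numbers depend only on
$b_1,\dots,b_{i-1}$.

The summand $B_j$ of $S$ contributes to this difference $0$ if $j<i$, $1$ if
$j=i$, and at most $\delta_{i,j,k}$ in absolute value if $j>i$. Therefore
\begin{equation}\label{eq:info}
\sum_{i=1}^M a_i^2\le M\DN .
\end{equation}
Next, $\EE[S\mid H_{i-1}]$ is the average of the two means defining $a_i$, with
weights $q_i$ and $1-q_i$. Hence
$\EE[S\mid H_i]-\EE[S\mid H_{i-1}]=a_i(b_i-q_i)$, both sides being zero if
$q_i\in\{0,1\}$. Summing over $i$ gives
\begin{equation}\label{eq:score}
S(\bb)-\EE S=\sum_{i=1}^M a_i(b_i-q_i).
\end{equation}

For real $\theta$, let $P_\theta$ be the distribution obtained by drawing
$b_1,\dots,b_M$ in turn, with $q_i$ replaced by
\[
q_i(\theta):=\frac{q_ie^{\theta a_i}}{1-q_i+q_ie^{\theta a_i}}.
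\]
It has the same support as $P_0$. At the fixed string $\bb$, the log-likelihood
ratio
\[
\ell(\theta):=\log\frac{P_\theta(\bb)}{P_0(\bb)}
=\sum_{i=1}^M\bigl[\theta a_ib_i-\log(1-q_i+q_ie^{\theta a_i})\bigr]
\]
satisfies $\ell(0)=0$ and
\[
\ell'(\theta)=\sum_{i=1}^M a_i\bigl(b_i-q_i(\theta)\bigr),\qquad
\ell''(\theta)=-\sum_{i=1}^M a_i^2\,q_i(\theta)\bigl(1-q_i(\theta)\bigr).
\]
Thus $\ell'(0)=S(\bb)-\EE S$ by \eqref{eq:score}, and $\ell''\ge-M\DN/4$ by
\eqref{eq:info}. Taylor's theorem yields
\[
\ell(\theta)\ \ge\ \theta\,\bigl(S(\bb)-\EE S\bigr)-\theta^2M\DN/8 .
\]

Choose a sign $\sigma\in\{-1,1\}$ and set $\theta:=4\sigma t/\DN$. The last
display shows that
\begin{equation}\label{eq:point}
\sigma\bigl(S(\bb)-\EE S\bigr)\ge Mt
\quad\Longrightarrow\quad
P_0(\bb)\le e^{-2Mt^2/\DN}\,P_\theta(\bb).
\end{equation}
Since $P_\theta$ has total mass one, summing over these strings gives
$\PP\bigl(\sigma(S-\EE S)\ge Mt\bigr)\le e^{-2Mt^2/\DN}$. Summing over the
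$2(1+p)$ pairs $(\sigma,k)$ proves \eqref{eq:exp}.

\medskip
\emph{Second inequality.}
We have $\operatorname{Var}B_{k,i}\le\EE B_{k,i}$, and $\sum_kB_{k,i}\le1$ by
mutual exclusivity. Hence
\[
\EE\,\err^2\le\sum_k\operatorname{Var}\widehat F_{N,k}
=\frac1{M^2}\sum_i\sum_k\operatorname{Var}B_{k,i}+\frac{\CN}{M}
\le\frac{1+\CN}{M},
\]
and Markov's inequality proves \eqref{eq:var}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:main}}]
The first assertion is trivial if $L=1$. Otherwise take $t=\epsilon(\DN)$ in
\eqref{eq:exp}, whose right side becomes $2(1+p)L^{-3}\le2/L^2$. For the second
assertion, recall that $\Delta_N=\CN$ and take $t^2=(1+|\CN|)/(\alpha M)$ in
\eqref{eq:var}, whose right side is then at most $\alpha$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:typical}}]
We may again assume $L>1$.

(i) Keep the distributions $P_\theta$ defined above. If $\bb$ is produced by a
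graph in $\XX_0$, then each of its events $H_i$ meets $\XX_0$. For such strings
\eqref{eq:info} holds with $\DN^{\mathrm{one}}$ in place of $\DN$, and therefore
so does \eqref{eq:point}, with $\theta=4\sigma t/\DN^{\mathrm{one}}$. Summing
over these strings only, and then over $(\sigma,k)$, gives
\[
\PP\bigl(\err\ge\epsilon(\DN^{\mathrm{one}}),\ \bX\in\XX_0\bigr)\le2/L^2 .
\]
It remains to add $\PP(\bX\notin\XX_0)\le r$.

(ii) Let $F_N^0:=\EE[\emp\mid\bX\in\XX_0]$. Each $F_{N,k}$ is a weighted average
of $F^0_{N,k}\in[0,1]$ and another number in $[0,1]$ of weight at most $r$. Thus
$\|F_N-F_N^0\|_\infty\le r$. By Theorem~\ref{thm:main} for the conditional
distribution and the triangle inequality, (ii) fails with conditional probability
at most $2/L^2$. It therefore fails with probability at most $r+2/L^2$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition \ref{prop:counter}}]
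Take $M=N-1$ and $p=1$, so that $L=M$ and $r=1/M$. Let the graph be undirected,
with every edge incident to node $N$. Put $B_{1,i}=B_i:=X_{i,N}$ and
$B_{0,i}=1-B_i$. Let $\PP(B_1=1)=2r$. Given $B_1=0$, let $B_2,\dots,B_M$ be
independent fair coins. Given $B_1=1$, let them all equal a single fair coin.
Form $\XX_0$ by deleting the graph with $B_1=1$ and $B_2=0$, which has
probability $r$.

A history with both continuations meeting $\XX_0$ either has length zero or
begins with $B_1=0$. Under either continuation, every later indicator has mean
$1/2$. Hence $\DN^{\mathrm{two}}=1$, and the premise of \eqref{eq:printed} holds.

The count $\sum_iB_i$ has mean $(M-1)/2+2/M$, and it equals $1$ or $M$ when
$B_1=1$. As $M\ge1000$, on this event $\err>0.49$, whereas $3\,\epsilon(1)<0.31$.
The error bound in \eqref{eq:printed} thus fails with probability at least
$2/M>r+4/L^2$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:deg}}]
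Apply Theorem~\ref{thm:typical}(i) with $M=L=N$ and $r=2/N^2$. Under the
additional hypotheses the radii tend to zero, and $\sum_N4/N^2<\infty$, so the
Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

\end{document}
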